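\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}

\title{A Kesten--Stigum Law for the Generalization of\\ Sampled Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

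\begin{document}
\maketitle

\begin{abstract}
Linear propagation and neighbor sampling are both thought to reduce overfitting in graph neural networks (GNNs). We show that together they prevent it for arbitrary weights, and we locate the threshold at which they do. Let any encoder be followed by $K$ rounds of averaging over $k$ sampled neighbors. On a graph with a spectral gap, $n$ nodes of comparable degree and $m\le n/2$ labels, the transductive generalization gap is $\mathcal{O}(\sqrt{(r+ne^{-cK})/m})$. Here $r$ counts the random-walk eigenvalues above, or just below, the Kesten--Stigum threshold $k\lambda^2=1$. The bound involves no weight norm, width, feature dimension or training time. Lower bounds show that the threshold is exact and that both terms are needed. On large random $\Delta$-regular graphs with a constant fraction of labeled nodes, the gap decays exponentially with depth if $k<\Delta^2/(4(\Delta-1))$, about a quarter of the neighbors, and otherwise stays bounded away from zero. With ReLU activations between the rounds, the gap on regular graphs without four-cycles stays bounded away from zero for every $k\ge2$. A companion bound covers training with sampled cross-entropy followed by inference on the full graph.
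\end{abstract}

\section{Introduction}

Graph neural networks classify the nodes of a graph by mixing learned features along its edges. Two design choices recur. One is whether activations are placed between the propagation steps, as in GCN \citep{kipf}, or left out, as in SGC \citep{wu}, APPNP \citep{gasteiger} and GPR-GNN \citep{chien}. The other is whether a node aggregates all its neighbors or a random few, as in GraphSAGE \citep{hamilton} and DropEdge \citep{rong}.

\citet{tang} asked how such choices affect the transductive generalization gap. They bounded the gap of stochastic gradient descent in terms of a Lipschitz constant of the architecture. From these constants they inferred that SGC should have a smaller gap than GCN, and that sampling edges should reduce the gap. Three issues remain. First, both conclusions compare upper bounds, so neither shows that the gaps differ. Second, the bounds depend on the number of parameters, the weight norms and the optimizer. Those authors list dimension-free bounds with matching lower bounds, other optimizers, and heterophily as open directions. Third, the graph enters their constants only through row sums of the propagation matrix. On a regular graph these equal one, so SGC and GCN receive the same constant, and nothing indicates how much sampling is enough.

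We address these issues for linear propagation with neighbor sampling. Its capacity turns out to be set by the Kesten--Stigum threshold from the theory of branching processes.
\begin{itemize}
\item With fan-out $k$, a deep network behaves like a model with one parameter for each random-walk eigenvalue $\lambda$ such that $k\lambda^2$ is above or near $1$ (Theorem~\ref{th:upper}). This holds uniformly over all encoders, and hence for every optimizer. Lower bounds show that the threshold is exact (Theorem~\ref{th:lower}).
\item On locally tree-like regular expanders there is a phase transition when about a quarter of the neighbors are sampled (Corollary~\ref{cor:quarter}).
\item The same count of eigenvalues bounds the test error of full-graph inference after training with sampled cross-entropy (Theorem~\ref{th:full}). It also gives a test error bound that treats homophily and heterophily alike (Corollary~\ref{cor:test}).
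\item The law fails for GCN (Proposition~\ref{pr:gcn}). On the same graph, with the same sampler and depth, the gap of SGC can be smaller than that of GCN by a factor exponential in the depth.
\end{itemize}

\section{Related Work}

\subsection{Generalization Analysis of GNNs}

\textbf{Full propagation.} Bounds have been obtained through stability \citep{verma,cong}, Rademacher complexity \citep{garg,esser} and PAC-Bayesian analysis \citep{liao}. We use the transductive framework of \citet{elyaniv}. Recent work includes optimal transport bounds \citep{park} and nonparametric rates \citep{chen}. The closest spectral result is that of \citet{martirosyan}, whose bound for deep linear GNNs weights each graph frequency by its amplification and is proportional to the product of the weight norms. Without sampling, some restriction on the network is necessary: \citet{esser} showed that VC bounds are typically trivial in this setting. See also Proposition~\ref{pr:sgc}.

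\textbf{Sampled propagation.} \citet{li} give conditions under which training a shallow GCN with topology sampling still generalizes, and \citet{wang} study the implicit regularization of mini-batch training. Outside graph learning, dropout is known to improve generalization bounds \citep{wager,gao}. We are not aware of earlier work that identifies the capacity of a sampled GNN with a count of eigenvalues, or that finds a threshold for it in the fan-out.

\subsection{Reconstruction on Trees}

A sampled computation tree is a tree-indexed Markov chain \citep{benjamini}. \citet{kesten} showed that sums over its leaves change behavior at $k\lambda^2=1$. \citet{rohe} found the same threshold for the variance of a fixed statistic in network sampling, and our Lemma~\ref{le:moment}(a) is a variant of his variance formula. \citet{mosselperes} proved that below the threshold the leaf counts asymptotically carry no information about the root, although nonlinear recursions can succeed there \citep{mossel}. Their theorem fixes the state space and lets the depth grow. It is false uniformly in the state space, since on a large sparse graph a single leaf confines the root to a small ball. We need a statement that is uniform over graphs and over linear threshold statistics, and that allows any number of eigenvalues above the threshold.

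For GNNs, \citet{baranwal} proves a Kesten--Stigum dichotomy for the error of a fixed classifier on the contextual stochastic block model. There the chain runs on class labels. Here it runs on the nodes of a given graph, the labels are arbitrary, and the threshold governs overfitting.

\section{Preliminaries}

\subsection{Notations}

Let $\mathcal{G}$ be an undirected graph on $[n]$, possibly with self-loops, with adjacency matrix $\bA$ and degree matrix $\mathbf{D}$. Let $\bP=\mathbf{D}^{-1}\bA$ be its random walk and $\pi$ the stationary distribution, which is proportional to the degrees. Put
\[
\nu=1/\min_i\pi_i=n\deg_{\rm avg}/\deg_{\min},
\]
so that $\nu\ge n$, with equality for regular graphs. For $f:[n]\to\R$, write $\pi(f)$ for its mean and $\|f\|$ for its norm in $L^2(\pi)$. The eigenvalues of $\bP$ are $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$, with orthonormal eigenfunctions $\phi_1\equiv1,\phi_2,\dots,\phi_n$. For a fan-out $k$, define
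\[
r(x)=\#\{j: k\lambda_j^2>x\}.
\]

\textbf{Sampling.} To classify node $i$, grow a $k$-ary tree of depth $K\ge1$. Each vertex $v$ of the tree carries a node $X_v$ of the graph, and the root carries $i$. Each vertex independently gives its children $k$ distinct, uniformly random neighbors of $X_v$. We write $\E_i$ and $\Prob_i$ for this experiment, $|v|$ for the level of $v$, and
\[
Z_t(f)=\sum_{|v|=t}f(X_v).
\]
In \emph{merged sampling}, vertices on the same level that carry the same node share one sample of neighbors. This is the common layer-by-layer implementation. We use independent sampling unless merged sampling is mentioned.

\textbf{Model.} There are $q\ge2$ classes. An encoder produces a matrix $\bH\in\R^{n\times q}$, viewed as a function on the nodes. The encoder may be linear, an MLP, or any network evaluated on the full graph, and we let $\bH$ range over all of $\R^{n\times q}$. \emph{Sampled SGC} outputs the logits $k^{-K}Z_K(\bH)$. Their expectation is the $i$-th row of $\bP^K\bH$, the output of \emph{full-graph} SGC. Symmetric normalization gives the same full-graph classifiers, since it only rescales the rows of $\bH$ and of the output.

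\textbf{Generalization gap.} The labels $y_1,\dots,y_n$ are fixed and arbitrary. The training set $\cS$ is a uniformly random set of $m$ nodes, and the other $u=n-m\ge m$ nodes form the test set. For a network $f$, let $\ell(f;i)$ be the probability, over the sampled tree, that the logit of $y_i$ is not the unique largest one. Let $R_m(f)$ and $R_u(f)$ be the averages of $\ell(f;i)$ over the training and test nodes. The worst-case gap of a class $\mathcal{F}$ is
\[
\Gamma(\mathcal{F})=\max_{y_1,\dots,y_n}\E_{\cS}\sup_{f\in\mathcal{F}}|R_m(f)-R_u(f)|.
\]
We write $\Gamma_K$ for the gap of sampled SGC of depth $K$.

\subsection{Assumptions}

\begin{assumption}\label{as:k}
The fan-out satisfies $2\le k<\deg_{\min}$.
\end{assumption}

\begin{assumption}\label{as:gap}
There is a constant $\rho\in[3/4,1)$ with $\lambda_2^2\le\rho$.
\end{assumption}

\begin{remark}
Every connected non-bipartite graph satisfies Assumption~\ref{as:gap} for all $\rho$ close enough to $1$. The graph may have many communities, and its eigenfunctions may be localized. The upper bounds need no assumption on features or weights. The lower bounds use the freedom to realize any $\bH$, which a linear encoder has when the node features are linearly independent, and a wide MLP has when they are distinct.
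\end{remark}

Throughout, $C_q$ denotes a constant depending only on $q$, and $C$ a constant depending only on $k$, $\rho$ and $q$. Their values may change from line to line.

\section{Theoretical Results}

Section~\ref{se:general} analyzes sampled linear propagation, and Section~\ref{se:cases} compares architectures. All proofs are in the Appendix.

\subsection{General Results of Sampled Propagation}\label{se:general}

The key step is a dimension reduction, stated formally in Proposition~\ref{pr:formal}.

\begin{proposition}[Informal]\label{pr:informal}
Suppose Assumptions~\ref{as:k} and~\ref{as:gap} hold. For every $\bH$, the losses $\ell(\bH;i)$ agree, up to an average error $e^{-\Omega(K)}$, with those of a linear threshold rule on $r(\rho)+\nu e^{-\Omega(K)}+\mathcal{O}(1)$ random features. The feature map belongs to a short list that does not depend on $\bH$.
\end{proposition}

This yields the main theorem.

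\begin{theorem}\label{th:upper}
Suppose Assumptions~\ref{as:k} and~\ref{as:gap} hold, and let $c=\log^2(1/\rho)/(64\log k)$. For every depth $K$,
\begin{equation}\label{eq:upper}
\Gamma_K\le C_q\sqrt{\frac{r(\rho)}{m}}+C\sqrt{\frac{\nu e^{-cK}}{m}}.
\end{equation}
Moreover, for any labels and any $\delta\in(0,1)$, with probability at least $1-\delta$ the quantity $\sup_{\bH}|R_m(\bH)-R_u(\bH)|$ is at most the right side of \eqref{eq:upper} plus $\sqrt{8\log(1/\delta)/m}$.
\end{theorem}

\begin{remark}
The threshold has a simple origin. An eigenfunction placed at the leaves reaches the root with mean of order $\lambda^K$ and sampling noise of order at least $k^{-K/2}$. Larger weights amplify both, so no training procedure can use the eigenfunction when $k\lambda^2<1$. This heuristic is not a proof. The entries of $\bH$ can have very different magnitudes, and then the variance of a logit says little about its sign. Without a spectral gap the conclusion is in fact false (Proposition~\ref{pr:nogap}). Note also that when $m$ is proportional to $\nu$, the depth needed to make the second term small does not depend on the size of the graph.
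\end{remark}

The second result shows that both terms of \eqref{eq:upper} are needed.

\begin{theorem}\label{th:lower}
Let $\mathcal{G}$ be $\Delta$-regular, let Assumption~\ref{as:k} hold, and let $\rho\in[3/4,1)$. Put $r'=r(1/\rho)$ and $\kappa=\max_i\sum_{j\le r'}\phi_j(i)^2$. For every depth $K$,
\[
\text{\rm (a)}\quad\Gamma_K\ge\frac{(1-\rho)\,r'}{12\sqrt{\kappa(\kappa+m)}},
\qquad\qquad
\text{\rm (b)}\quad\Gamma_K\ge\frac{1}{12\sqrt{1+m\Delta^K/n}}.
\]
\end{theorem}

\begin{remark}
Since $\rho$ may be taken arbitrarily close to $1$, the cutoffs in $r(\rho)$ and $r(1/\rho)$ meet at $k\lambda^2=1$. We always have $r'\le\kappa\le n$, so $\Gamma_K\ge(1-\rho)r'/(15n)$ on every regular graph. Suppose in addition that Assumption~\ref{as:gap} holds, that the degree is bounded, that $r(\rho)=r(1/\rho)=r$, and that $\kappa=\mathcal{O}(r)$. The last condition holds on every vertex-transitive graph, where $\kappa=r$. Then the two theorems give
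\[
\Gamma_K\asymp\min\bigg\{1,\sqrt{\frac{r+ne^{-\Theta(K)}}{m}}\bigg\}.
\]
The networks in the lower bounds use only the training labels, and their expected training error is below their expected test error.
\end{remark}

\begin{corollary}\label{cor:quarter}
Fix $2\le k<\Delta$ and put $k_c=\Delta^2/(4(\Delta-1))$. Consider simple $\Delta$-regular graphs with $n\to\infty$, with $|\lambda_2|$ bounded away from $1$, and with $o(n)$ cycles of each fixed length. Let $m/n$ converge to a number in $(0,1/2]$.
\begin{itemize}
\item[(a)] If $k<k_c$, both $\liminf_n\Gamma_K$ and $\limsup_n\Gamma_K$ are $e^{-\Theta(K)}$ as $K\to\infty$.
\item[(b)] If $k>k_c$, then $\liminf_n\inf_K\Gamma_K>0$.
\end{itemize}
\end{corollary}

\begin{remark}
The number $k_c\approx\Delta/4$ is never an integer, so every fan-out is covered. Random regular graphs satisfy the hypotheses with high probability \citep{mckay,friedman}.
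\end{remark}

In practice one often trains on sampled neighborhoods with the cross-entropy loss and predicts on the full graph. The third result covers this protocol. Let
\[
L_m(\bH)=\frac1m\sum_{i\in\cS}\E_i\Big[-\log_2{\rm softmax}_{y_i}\big(k^{-K}Z_K(\bH)\big)\Big]
\]
be the training objective, and let $R_u^{\rm full}(\bH)$ be the test classification error of $\bP^K\bH$.

\begin{theorem}\label{th:full}
Suppose Assumptions~\ref{as:k} and~\ref{as:gap} hold, and let the sampling be either independent or merged. For any labels and any $\delta\in(0,1)$, with probability at least $1-\delta$, every $\bH$ satisfies
\[
R_u^{\rm full}(\bH)\le L_m(\bH)+C_q\sqrt{\frac{r(\rho)}{m}}+C\sqrt{\frac{\nu\rho^{K/8}}{m}}+\sqrt{\frac{8\log(1/\delta)}{m}}.
\]
\end{theorem}

A small gap is useful only if the model can still fit meaningful labels. Sampled SGC can do so at every depth.

\begin{corollary}\label{cor:test}
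Let $\mathcal{G}$ be regular, let Assumptions~\ref{as:k} and~\ref{as:gap} hold, and let $y\in\{\pm1\}^n$ be binary labels. If $\hat{\bH}$ minimizes $R_m$, then
\[
\E_{\cS}R_u(\hat{\bH})\le\sum_{j=1}^n\pi(y\phi_j)^2\min\Big\{1,\frac{1}{k\lambda_j^2}\Big\}+C\sqrt{\frac{r(\rho)+ne^{-cK}}{m}}.
\]
\end{corollary}

\begin{remark}
If every node has a fraction $\varepsilon$ of its neighbors in the other class, then $\bP y=(1-2\varepsilon)y$ and the first term is at most $1/(k(1-2\varepsilon)^2)$. Strong heterophily is therefore as helpful as strong homophily. Increasing $k$ improves the fit, and the bound on the gap stays small at large depth as long as $1/\sqrt{k}$ lies above the bulk of the spectrum.
\end{remark}

Finally, the dependence of Theorem~\ref{th:upper} on the spectral gap cannot be removed.

\begin{proposition}\label{pr:nogap}
There are absolute constants $\Delta>k\ge2$ and $c_0>0$ with the following property. For every $K$ there are arbitrarily large connected $\Delta$-regular graphs with $r(3/4)\le4K$ and $\Gamma_K\ge c_0$ for all $m\le n/2$.
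\end{proposition}

\subsection{Case Study of Popular GNNs}\label{se:cases}

We now vary the architecture. In this part, $\mathcal{G}$ is a simple $\Delta$-regular graph without four-cycles, and Assumption~\ref{as:k} holds.

\textbf{SGC.} Depth alone does not reduce the gap, because large weights undo the smoothing.

\begin{proposition}\label{pr:sgc}
Full-graph SGC has gap at least $1/15$ at every depth.
\end{proposition}

\textbf{GCN.} A sampled GCN places encoded features at the leaves. Every other vertex averages the states of its children and applies an affine map, followed by ReLU except at the root. The widths are unrestricted. Deleting the activations gives sampled SGC.

\begin{proposition}\label{pr:gcn}
At every depth, sampled GCN of width $n$ has gap at least $\frac1{12}\big(1+\frac{m\Delta}{nk}\big)^{-1/2}$. If the root also applies ReLU and then a linear classifier, the network can output any labeling of the nodes with probability one.
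\end{proposition}

Two distinct neighbors determine a node, so a ReLU layer can remove the sampling noise before it accumulates. Together with Corollary~\ref{cor:quarter}, this proves for sampled networks the ordering of SGC and GCN that \citet{tang} predicted.

\textbf{APPNP and GPR-GNN.} These models output $\sum_{t=0}^K\gamma_tk^{-t}Z_t(\bH)$. In APPNP the coefficients are fixed, nonnegative and sum to one. In GPR-GNN they are learned without constraint.

\begin{proposition}\label{pr:appnp}
Sampled APPNP has gap at least $\gamma_0/2$, and sampled GPR-GNN has gap $1$. If instead $\gamma_t=0$ is imposed for all $t<K_0$, where $1\le K_0\le K$, then Theorem~\ref{th:full} holds with $K_0$ in place of $K$, uniformly over $\bH$ and the remaining coefficients.
\end{proposition}

Under sampling, then, large filter coefficients are harmless once the short hops are removed. Table~\ref{ta:summary} collects the results.

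\begin{table}[ht]
\centering
\caption{Worst-case gap on large regular expanders of growing girth and fixed degree, with a constant fraction of labeled nodes.}
\label{ta:summary}
\smallskip
\begin{tabular}{lll}
\toprule
Model & Fan-out & Gap\\
\midrule
SGC & $2\le k<k_c$ & $e^{-\Theta(K)}$\\
SGC & $k>k_c$, or no sampling & $\Theta(1)$\\
GCN & any $k\ge2$ & $\Theta(1)$\\
APPNP (fixed $\gamma_0>0$), GPR-GNN & any $k\ge2$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusion}

On graphs with a spectral gap, the capacity of deep sampled linear propagation is governed by the number of eigenvalues above the Kesten--Stigum threshold. This gives generalization bounds for arbitrary encoders and optimizers, a sharp transition in the fan-out, and a separation between SGC and GCN.

The analysis has several limitations. (1) The threshold is sharp but the rates in $K$ are not, and the bounds are not numerically informative for two or three layers. We report no experiments. (2) The lower bounds concern regular graphs and independent sampling. For merged sampling we prove only Theorem~\ref{th:full}, and we do not treat DropEdge with one mask shared by all layers. (3) The comparison of architectures concerns worst-case gaps, and a particular training run may overfit less. (4) The GCN lower bound uses width $n$. Whether nonlinear networks of bounded width obey a similar law is open.

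\begin{thebibliography}{99}\small
\bibitem[Baranwal(2026)]{baranwal} A. Baranwal. The value of depth in message passing on sparse graphs: A Kesten--Stigum dichotomy. arXiv:2607.16676, 2026.
\bibitem[Benjamini and Peres(1994)]{benjamini} I. Benjamini and Y. Peres. Markov chains indexed by trees. \emph{Ann. Probab.}, 22, 1994.
\bibitem[Chen et al.(2026)]{chen} J. Chen, C. Donnat, O. Klopp, and J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.
\bibitem[Chien et al.(2021)]{chien} E. Chien, J. Peng, P. Li, and O. Milenkovic. Adaptive universal generalized PageRank graph neural network. \emph{ICLR}, 2021.
\bibitem[Cong et al.(2021)]{cong} W. Cong, M. Ramezani, and M. Mahdavi. On provable benefits of depth in training graph convolutional networks. \emph{NeurIPS}, 2021.
\bibitem[El-Yaniv and Pechyony(2009)]{elyaniv} R. El-Yaniv and D. Pechyony. Transductive Rademacher complexity and its applications. \emph{JAIR}, 35, 2009.
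\bibitem[Esseen(1968)]{esseen} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 9, 1968.
\bibitem[Esser et al.(2021)]{esser} P. Esser, L. Chennuru Vankadara, and D. Ghoshdastidar. Learning theory can (sometimes) explain generalisation in graph neural networks. \emph{NeurIPS}, 2021.
\bibitem[Friedman(2008)]{friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195, 2008.
\bibitem[Gao and Zhou(2016)]{gao} W. Gao and Z.-H. Zhou. Dropout Rademacher complexity of deep neural networks. \emph{Sci. China Inf. Sci.}, 59, 2016.
\bibitem[Garg et al.(2020)]{garg} V. Garg, S. Jegelka, and T. Jaakkola. Generalization and representational limits of graph neural networks. \emph{ICML}, 2020.
\bibitem[Gasteiger et al.(2019)]{gasteiger} J. Gasteiger, A. Bojchevski, and S. G\"unnemann. Predict then propagate: Graph neural networks meet personalized PageRank. \emph{ICLR}, 2019.
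\bibitem[Gross and Nesme(2010)]{gross} D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
\bibitem[Hamilton et al.(2017)]{hamilton} W. Hamilton, R. Ying, and J. Leskovec. Inductive representation learning on large graphs. \emph{NeurIPS}, 2017.
\bibitem[Hoeffding(1963)]{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58, 1963.
\bibitem[Kesten and Stigum(1966)]{kesten} H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem[Kipf and Welling(2017)]{kipf} T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
\bibitem[Kolmogorov(1956)]{kolmogorov} A. N. Kolmogorov. Two uniform limit theorems for sums of independent random variables. \emph{Theory Probab. Appl.}, 1, 1956.
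\bibitem[Li et al.(2022)]{li} H. Li, M. Wang, S. Liu, P.-Y. Chen, and J. Xiong. Generalization guarantee of training graph convolutional networks with graph topology sampling. \emph{ICML}, 2022.
\bibitem[Liao et al.(2021)]{liao} R. Liao, R. Urtasun, and R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. \emph{ICLR}, 2021.
\bibitem[Martirosyan et al.(2026)]{martirosyan} V. A. Martirosyan, D. Malitesta, H. Talbot, J. H. Giraldo, and F. D. Malliaros. Generalization bounds for spectral GNNs via Fourier domain analysis. \emph{AISTATS}, 2026. arXiv:2604.00918.
\bibitem[McKay(1981)]{mckay} B. D. McKay. The expected eigenvalue distribution of a large regular graph. \emph{Linear Algebra Appl.}, 40, 1981.
\bibitem[Mossel(2001)]{mossel} E. Mossel. Reconstruction on trees: Beating the second eigenvalue. \emph{Ann. Appl. Probab.}, 11, 2001.
\bibitem[Mossel and Peres(2003)]{mosselperes} E. Mossel and Y. Peres. Information flow on trees. \emph{Ann. Appl. Probab.}, 13, 2003.
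\bibitem[Park et al.(2026)]{park} M. Park, S. Lee, K. Kim, J. Heo, S. Cho, S. Li, S. Park, and D. Kim. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.
\bibitem[Rohe(2015)]{rohe} K. Rohe. Network driven sampling; a critical threshold for design effects. arXiv:1505.05461, 2015.
\bibitem[Rong et al.(2020)]{rong} Y. Rong, W. Huang, T. Xu, and J. Huang. DropEdge: Towards deep graph convolutional networks on node classification. \emph{ICLR}, 2020.
\bibitem[Tang and Liu(2023)]{tang} H. Tang and Y. Liu. Towards understanding the generalization of graph neural networks. \emph{ICML}, 2023. arXiv:2305.08048.
\bibitem[Verma and Zhang(2019)]{verma} S. Verma and Z.-L. Zhang. Stability and generalization of graph convolutional neural networks. \emph{KDD}, 2019.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
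\bibitem[Wager et al.(2014)]{wager} S. Wager, W. Fithian, S. Wang, and P. Liang. Altitude training: Strong bounds for single-layer dropout. \emph{NeurIPS}, 2014.
\bibitem[Wang et al.(2026)]{wang} C. Wang, A. Vialle, R. Vaysse, and T. Bonald. Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480, 2026.
\bibitem[Wu et al.(2019)]{wu} F. Wu, A. Souza, T. Zhang, C. Fifty, T. Yu, and K. Weinberger. Simplifying graph convolutional networks. \emph{ICML}, 2019.
\end{thebibliography}

\appendix

\section{Notations and Lemmas}

For statements about the tree, $\E$ and $\Prob$ without a subscript mean that the root is drawn from $\pi$. Every $X_v$ then has law $\pi$. Write $r=r(\rho)$, and let $\Pi$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_r$, which contains the constants. Under Assumptions~\ref{as:k} and~\ref{as:gap} we have $k\rho\ge3/2$ and
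\begin{equation}\label{eq:spec}
\|\bP^af\|^2\le\rho^a\|f\|^2\ \text{ if }\pi(f)=0,
\qquad
\|\bP^af\|^2\le(\rho/k)^a\|f\|^2\ \text{ if }\Pi f=0.
\end{equation}
For $F:[n]\to\R$, let $\gap(F)$ be the absolute difference between its training and test averages. If $F$ takes values in $[0,1]$, then for every set $T$ of at least $m$ nodes,
\begin{equation}\label{eq:small}
\frac1{|T|}\sum_{i\in T}F(i)\le\min\Big\{1,\frac{\nu\,\pi(F)}{m}\Big\}\le\sqrt{\frac{\nu\,\pi(F)}{m}}.
\end{equation}

We use three classical facts, in which $C_0$ is an absolute constant.

\begin{lemma}\label{le:classical}
\begin{itemize}
\item[(a)] For independent uniform signs $\epsilon_v$, real numbers $a_v$ and $t>0$,
\[
\sup_x\Prob\Big(\Big|\sum_v\epsilon_va_v-x\Big|\le t\Big)\le\frac{C_0t}{\sqrt{\sum_v\min\{a_v^2,t^2\}}},
\qquad
\inf_x\E\Big|\sum_v\epsilon_va_v-x\Big|\ge\frac12\Big(\sum_va_v^2\Big)^{1/2}.
\]
\item[(b)] Let $\xi_v$ be independent centered vectors in $\R^D$ whose sum has covariance $V$, and let $\zeta\sim N(0,V')$. If a bounded smooth function $\Phi$ has partial derivatives of order $j$ bounded by $b_j$ for $j=2,3$, then
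\[
\Big|\E\Phi\Big(\sum_v\xi_v\Big)-\E\Phi(\zeta)\Big|\le C_D\Big(b_3\sum_v\E\|\xi_v\|_2^3+b_2\max_{d,e}|V_{de}-V'_{de}|\Big).
\]
\item[(c)] A class of $\{0,1\}$-valued functions on $[n]$ of VC dimension at most $d$, where $d\ge1$, satisfies $\E_{\cS}\sup_F\gap(F)\le C_0\sqrt{d/m}$.
\end{itemize}
\end{lemma}

Part (a) is the concentration inequality of \citet{esseen}, and Khintchine's inequality combined with symmetry. Part (b) is Lindeberg's replacement argument followed by interpolation between the two Gaussians. For (c), $\gap(F)$ is $n/u\le2$ times the deviation of the training average from the average over $[n]$. The expected supremum of this deviation is at most its value under sampling with replacement \citep{hoeffding,gross}, to which \citet[Theorem 8.3.23]{vershynin} applies.

\begin{lemma}\label{le:moment}
\begin{itemize}
\item[(a)] For every $f$ and $t\ge0$, we have $\E Z_t(f)^2\le k^t\sum_{a=0}^tk^a\|\bP^af\|^2$.
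\item[(b)] Let Assumption~\ref{as:gap} hold. Suppose that, given level $t$, the variables $(\omega_v)_{|v|=t}$ are independent and the law of $\omega_v$ depends only on $X_v$. Then $\Var\sum_v\omega_v\le4k^{2t}\rho^t\,\E\omega_v^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The sequence $k^{t-l}Z_l(\bP^{t-l}f)$, $0\le l\le t$, is a martingale whose initial second moment is $k^{2t}\|\bP^tf\|^2$. Put $a=t-l$. The $l$-th increment is a sum of $k^{l-1}$ conditionally independent centered terms, one for each parent. Sampling without replacement does not increase the variance of a sum, so each term has second moment at most $k^{2a}\cdot k\|\bP^af\|^2$. Summing proves (a).

In (b), the expected conditional variance is at most $k^t\E\omega_v^2\le k^{2t}\rho^t\E\omega_v^2$. The conditional mean is $Z_t(f)$ with $f(j)=\E[\omega_v\mid X_v=j]$. Apply (a) to $f-\pi(f)$, and use \eqref{eq:spec} and $\sum_{a\le t}(k\rho)^a\le3(k\rho)^t$.
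\end{proof}

\textbf{Clipping.} Let $h:[n]\to\R$ have $\pi$-median $0$, and let $\beta\in(0,1)$. Put $\tau=\min\{t\ge0:\pi(|h|>t)\le\beta\}$, and let $h_\beta$ be $h$ clipped to $[-\tau,\tau]$. If $\tau>0$, then $\pi(|h|\ge\tau)>\beta$. A mean and a median differ by at most one standard deviation. Hence
\begin{equation}\label{eq:clip}
\pi(h\ne h_\beta)\le\beta,\qquad
\|h_\beta\|_\infty^2\le\|h_\beta\|^2/\beta,\qquad
\Var_\pi h_\beta\ge\|h_\beta\|^2/2.
\end{equation}

\textbf{Random signs at the last level.} For each $v$ on level $K-1$, draw $k+1$ distinct neighbors $J_1,\dots,J_{k+1}$ of $X_v$ in random order, and an independent sign $\epsilon_v$. Give the children of $v$ the nodes $J_1,\dots,J_{k-1}$, together with $J_k$ if $\epsilon_v=1$ and $J_{k+1}$ otherwise. This produces the correct law. Given everything except the signs,
\begin{equation}\label{eq:signs}
Z_K(h)={\rm const}+\frac12\sum_{|v|=K-1}\epsilon_va_v,\qquad a_v=h(J_k)-h(J_{k+1}).
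\end{equation}

\begin{lemma}\label{le:swap}
Let Assumptions~\ref{as:k} and~\ref{as:gap} hold, and put $\omega_v=(h_\beta(J_k)-h_\beta(J_{k+1}))^2$. Then
\[
\omega_v\le\min\{a_v^2,\,4\|h_\beta\|_\infty^2\},\qquad(1-\rho)\|h_\beta\|^2\le\E\omega_v\le4\|h_\beta\|^2.
\]
\end{lemma}

\begin{proof}
Clipping is a contraction and each $J_l$ has law $\pi$, which gives the upper bounds. The mean squared difference between two distinct random neighbors is at least that between two independent ones. Therefore $\E\omega_v\ge2(\|h_\beta\|^2-\|\bP h_\beta\|^2)\ge2(1-\rho)\Var_\pi h_\beta$. Now use \eqref{eq:clip}.
\end{proof}

\begin{lemma}\label{le:class}
Fix the labels and $\beta\in(0,1)$. Call $B\subseteq[n]$ \emph{light} if $\pi(B)\le q^2\beta$. For each pair of light sets $B,B'$, let $\Psi_{B,B'}(i)$, $i\in[n]$, be random vectors of a common dimension at most $p=r+q^2+\lfloor q^2\beta\nu\rfloor$. Let $\cC$ consist of all functions
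\[
F(i)=\Prob\big(\langle\theta^{y_iy'},\Psi_{B,B'}(i)\rangle>0\text{ for all }y'\ne y_i\big),
\]
where $B,B'$ are light and the vectors $\theta^{yy'}$ are arbitrary. Then
\[
\E_{\cS}\sup_{F\in\cC}\gap(F)\le C_q\sqrt{(r+\nu\sqrt\beta)/m}.
\]
With probability at least $1-\delta$, the supremum exceeds its mean by at most $\sqrt{8\log(1/\delta)/m}$.
\end{lemma}

\begin{proof}
A light set has at most $q^2\beta\nu$ nodes, so the number $N$ of light sets satisfies
\[
N\le\sum_{B\subseteq[n]}\beta^{|B|-q^2\beta\nu}=\beta^{-q^2\beta\nu}(1+\beta)^n\le e^{C_q\nu\sqrt\beta}.
\]
Realize all the random vectors on one space, independently of $\cS$. By Jensen's inequality it suffices to bound the expected supremum for each fixed realization, with the probabilities replaced by indicators. By Sauer's lemma, these indicators form at most $N^2(et/p)^{pq^2}$ patterns on $t\ge p$ nodes. Their VC dimension is thus at most $C_q(p+\log N)$, and Lemma~\ref{le:classical}(c) applies.

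Exchanging a training node with a test node changes the supremum by at most $2/m$. The last claim is Azuma's inequality for the martingale that reveals the $m$ training nodes one at a time.
\end{proof}

The lower bounds use two classes, written $\pm1$. We give class $-1$ the logit $0$ and all unused classes the logit $-1$. The logit of class $+1$ is called the \emph{score}.

\begin{lemma}\label{le:lower}
For each node $i$, let $(M_{ij})_{j\in[n]}$ be a function of the tree rooted at $i$. Suppose that, for all $\cS$, all labels and all $z\in\R$, the class $\mathcal{F}$ contains a network whose score at every node $i$ is $\sum_{j\in\cS}M_{ij}y_j+z$. Suppose also that, with $i$ uniform on $[n]$,
\[
\E M_{ii}=a>0,\qquad\E M_{ii}^2\le b^2,\qquad\E M_{ii}^2+\frac mn\,\E\sum_{j\ne i}M_{ij}^2\le w^2.
\]
Then $\Gamma(\mathcal{F})\ge a^2/(12bw)$.
\end{lemma}

\begin{proof}
Take independent uniform labels and $z\sim N(0,T^2)$, where $T=2bw/a$. The network does not depend on the test labels, so its expected test error is $1/2$.

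We have $\E_z\,{\rm sign}(x+z)=\psi(x/T)$ for a function $\psi$ with $\psi'(0)=\sqrt{2/\pi}\ge3/4$ and $|\psi''|\le1/2$. Let $i$ be a random training node and put $W=\sum_{j\in\cS\setminus\{i\}}M_{ij}y_j$. Then $\E M_{ii}^2+\E W^2\le w^2$. By the mean value theorem and the Cauchy--Schwarz inequality, the expected product of $y_i$ and the prediction is
\[
\frac12\E\Big[\psi\Big(\frac{W+M_{ii}}T\Big)-\psi\Big(\frac{W-M_{ii}}T\Big)\Big]
\ge\frac{3a}{4T}-\frac{\E\big[|M_{ii}|(|M_{ii}|+|W|)\big]}{2T^2}
\ge\frac34\Big(\frac aT-\frac{bw}{T^2}\Big)=\frac{3a^2}{16bw}.
\]
The expected training error is thus at most $1/2-3a^2/(32bw)$. Some labeling does at least as well as this average.
\end{proof}

\section{Proof of Main Results}

\subsection{Proof of Section~\ref{se:general}}

\subsubsection{Proof of Proposition~\ref{pr:informal}}

We treat the few largest entries of the encoder as free parameters, and show that the remaining entries contribute only a signal of dimension $r$ and Gaussian noise that does not depend on the root. Separating rare large values from a bounded part, and then smoothing with a concentration inequality, goes back to the uniform limit theorems of \citet{kolmogorov}. Here we need two clipping levels, because the large and small values are dependent along the tree.

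Let $\beta=\rho^{K/4}$, let $s$ be the largest integer with $k^s\le\beta^{-1/4}$, and let $\eta=\rho^{s/4}$. Since $1/\rho\le k$,
\begin{equation}\label{eq:param}
0\le s\le K/16,\qquad k^{-K}\le\rho^K=\beta^4,\qquad\beta\le\eta^{16},\qquad k^{2s}\beta\le\eta^8,\qquad\eta\le Ce^{-cK}.
\end{equation}

Given $B\subseteq[n]$, call a vertex on level $K-s$ \emph{marked} if some leaf below it carries a node of $B$. Let $\cQ=\cQ_B$ be the $\sigma$-field generated by levels $0,\dots,K-s$, the set of marked vertices, and the entire subtrees below the marked vertices. Given $\cQ$, the subtrees below the unmarked vertices are independent, each conditioned to have no leaf in $B$. For the tree rooted at $i$, define
\begin{equation}\label{eq:features}
\Psi_{B,B'}(i)=\Big(\big(\E[Z_K(\mathbf{1}_{\{j\}})\mid\cQ]\big)_{j\in B'},\ \big(Z_{K-s}(\phi_j)\big)_{j\le r},\ \mathbf{g}\Big),
\end{equation}
where $\mathbf{g}$ is an independent standard Gaussian vector in $\R^{q(q-1)}$. Let $\cC$ be the class of Lemma~\ref{le:class} for these features. It does not depend on $\bH$.

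\begin{proposition}\label{pr:formal}
Suppose Assumptions~\ref{as:k} and~\ref{as:gap} hold. For every $\bH$ there is $F\in\cC$ with
\[
\sum_i\pi_i\,|1-\ell(\bH;i)-F(i)|\le C\eta.
\]
\end{proposition}

\begin{proof}
For each ordered pair $d=(y,y')$ of distinct classes, write $\bH_{*y}-\bH_{*y'}=h^d+\mu^d$, where $\mu^d$ is a constant and $h^d$ has $\pi$-median $0$. Put $U^d=Z_K(h^d)+k^K\mu^d$. Class $y$ has the unique largest logit exactly when $U^{(y,y')}>0$ for all $y'\ne y$. By \eqref{eq:clip}, the sets
\[
B=\bigcup_d\{h^d\ne h^d_{\beta^2}\},\qquad B'=\bigcup_d\{h^d\ne h^d_\beta\}
\]
are light, and $\pi(B)\le q^2\beta^2$.

Call $d$ \emph{degenerate} if $h^d_{\beta^2}=0$. For every other $d$, multiply $h^d$ and $\mu^d$ by a positive number so that $\|h^d_{\beta^2}\|^2=k^{-K}$. This changes neither the sign of $U^d$ nor the sets $B,B'$. We drop the index $d$ when only one pair is involved. By \eqref{eq:clip} and \eqref{eq:param},
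\begin{equation}\label{eq:sizes}
\|h_\beta\|^2\le k^{-K},\qquad\|h_\beta\|_\infty^2\le k^{-K}/\beta,\qquad\|h_{\beta^2}\|_\infty^2\le k^{-K}/\beta^2\le\beta^2.
\end{equation}

\textbf{Part A: anti-concentration.} Let $d$ be nondegenerate. Apply Lemma~\ref{le:swap} to $h_{\beta^2}$, and put $\Omega=\sum_{|v|=K-1}\omega_v$. Then $\E\Omega\ge(1-\rho)/k$ and $\E\omega_v^2\le16k^{-2K}/\beta^2$. Lemma~\ref{le:moment}(b) gives $\Var\Omega\le C\rho^K/\beta^2=C\beta^2$. Hence $\Omega\ge(1-\rho)/(2k)$ except with probability $C\beta^2$.

Since $\eta\ge\|h_{\beta^2}\|_\infty$, we have $\min\{a_v^2/4,\eta^2\}\ge\omega_v/4$. Lemma~\ref{le:classical}(a), applied to \eqref{eq:signs}, now yields
\begin{equation}\label{eq:anti}
\Prob(|U|\le\eta)\le C\eta+C\beta^2\le C\eta.
\end{equation}

\textbf{Part B: the conditional mean.} From now on, $v$ ranges over level $K-s$. Let $Z^v(f)$ be the sum of $f$ over the $k^s$ leaves below $v$, and put
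\[
Y_v=\E\big[Z^v(h_\beta)\mid\cQ\big]-k^s\bP^sh_\beta(X_v).
\]
Then $\E[U\mid\cQ]=\Lambda+\mathcal{E}$, where
\begin{align*}
\Lambda&=\E[Z_K(h-h_\beta)\mid\cQ]+Z_{K-s}\big(k^s\bP^s\Pi h_\beta+k^s\mu\big),\\
\mathcal{E}&=Z_{K-s}\big(k^s\bP^s(h_\beta-\Pi h_\beta)\big)+\sum_vY_v.
\end{align*}
The function $h-h_\beta$ is supported on $B'$, so $\Lambda$ is a linear function of the features \eqref{eq:features}.

By Lemma~\ref{le:moment}(a), \eqref{eq:spec} and \eqref{eq:sizes}, the first term of $\mathcal{E}$ has second moment at most
\[
k^{K-s}\sum_{a\ge0}k^ak^{2s}(\rho/k)^{a+s}k^{-K}=\frac{\rho^s}{1-\rho}=\frac{\eta^4}{1-\rho}.
\]
This is the step that uses the Kesten--Stigum condition.

Given levels $0,\dots,K-s$, the $Y_v$ are independent, centered and bounded by $b=2k^s\|h_\beta\|_\infty$. Given $X_v$, the variable $Y_v$ is constant on the event that $v$ is unmarked. Because it is centered, this event contributes no more to $\E|Y_v|$ than its complement does. Thus $\E|Y_v|\le2b\,\Prob(v\text{ is marked})\le2bk^s\pi(B)$, and
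\[
\E\Big(\sum_vY_v\Big)^2\le k^{K-s}\cdot2b^2k^s\pi(B)\le8q^2k^{2s}\beta\le8q^2\eta^8.
\]
Combining the two estimates gives
\begin{equation}\label{eq:drift}
\E|\mathcal{E}|\le C\eta^2.
\end{equation}

\textbf{Part C: the remaining noise.} We have $U-\E[U\mid\cQ]=\sum_v\xi_v$, where $\xi_v=Z^v(h)-\E[Z^v(h)\mid\cQ]$. Given $\cQ$, the vectors $(\xi_v^d)_d$ are independent and centered. If $v$ is marked, then $\xi_v=0$. Otherwise $h=h_{\beta^2}$ at all leaves below $v$. By \eqref{eq:sizes} and the Cauchy--Schwarz inequality,
\[
|\xi_v|\le2k^{s-K/2}/\beta\le2k^s\beta,\qquad\E\xi_v^2\le\E Z^v(h_{\beta^2})^2\le k^{2s-K}.
\]
Consequently,
\begin{equation}\label{eq:third}
\sum_v\E|\xi_v|^3\le2k^{2s}\beta\le2\eta^8.
\end{equation}
Let $V_{de}=\sum_v\E[\xi_v^d\xi_v^e\mid\cQ]$ be the conditional covariance. Each summand is the same function of the subtree rooted at $v$, and has second moment at most $4k^{4s-2K}/\beta^2$. Lemma~\ref{le:moment}(b) gives
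\begin{equation}\label{eq:cov}
\Var V_{de}\le16k^{2s}\rho^{K-s}/\beta^2\le16k^{3s}\beta^2\le16\eta^{16}.
\end{equation}
Put $\zeta=(\E V)^{1/2}\mathbf{g}$. Each $\Lambda^d+\zeta^d$ is a linear function of the features \eqref{eq:features}, with coefficients that do not depend on the root. Hence
\[
F(i)=\Prob_i\big(\Lambda^{(y_i,y')}+\zeta^{(y_i,y')}>0\text{ for all }y'\ne y_i\big)
\]
belongs to $\cC$. For degenerate $d$, the variables $\mathcal{E}^d$, $\xi_v^d$ and $\zeta^d$ all vanish, so $U^d=\Lambda^d$ is $\cQ$-measurable.

\textbf{Part D: smoothing.} Choose smooth functions $0\le\chi_-\le\mathbf{1}_{(0,\infty)}\le\chi_+\le1$ that agree outside $[-\eta,\eta]$ and whose $j$-th derivatives are $\mathcal{O}(\eta^{-j})$ for $j\le3$. Fix a class $y$. Let $\Phi_\pm(x)$ be the product of $\chi_\pm(x_d)$ over the pairs $d=(y,y')$, using $\mathbf{1}_{(0,\infty)}(x_d)$ instead when $d$ is degenerate. Put
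\[
e_\pm(i)=|\E_i\Phi_\pm(U)-\E_i\Phi_\pm(\Lambda+\zeta)|.
\]
Condition on $\cQ$, which fixes the root, $\Lambda$, $\mathcal{E}$ and the degenerate coordinates. Replace $\sum_v\xi_v$ by $\zeta$ using Lemma~\ref{le:classical}(b), and then remove $\mathcal{E}$ using the bound on first derivatives. By \eqref{eq:drift}, \eqref{eq:third} and \eqref{eq:cov},
\[
\pi(e_\pm)\le C\big(\eta^{-3}\eta^8+\eta^{-2}\eta^8+\eta^{-1}\eta^2\big)\le C\eta.
\]
If $y_i=y$, both $1-\ell(\bH;i)$ and $F(i)$ lie between $\E_i\Phi_-(U)-e_-(i)$ and $\E_i\Phi_+(U)+e_+(i)$. By \eqref{eq:anti}, $\E[\Phi_+(U)-\Phi_-(U)]\le C\eta$. Averaging over $i$ and summing over $y$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:upper}}

By Proposition~\ref{pr:formal} and \eqref{eq:small}, for every split,
\[
\sup_{\bH}|R_m(\bH)-R_u(\bH)|\le\sup_{F\in\cC}\gap(F)+C\sqrt{\nu\eta/m}.
\]
Both claims follow from Lemma~\ref{le:class}, since $\sqrt\beta\le\eta\le Ce^{-cK}$. \qed

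\subsubsection{Proof of Theorem~\ref{th:lower}}

The graph is regular, so $\pi$ is uniform. For (a), put $W_l=(k\lambda_l)^{-K}Z_K(\phi_l)$ for $l\le r'$. Then $\E_iW_l=\phi_l(i)$, and Lemma~\ref{le:moment}(a) gives
\[
\E W_l^2\le\sum_{a=0}^K(k\lambda_l^2)^{a-K}\le\frac1{1-\rho}.
\]
Let $M_{ij}=\sum_{l\le r'}\phi_l(j)W_l$. The scores required by Lemma~\ref{le:lower} have the form $k^{-K}Z_K(h)$, so sampled SGC realizes them. We have
\[
\E M_{ii}=r',\qquad M_{ii}^2\le\kappa\sum_lW_l^2,\qquad\sum_jM_{ij}^2=n\sum_lW_l^2.
\]
Apply the lemma with $a=r'$, $b^2=\kappa r'/(1-\rho)$ and $w^2=(\kappa+m)r'/(1-\rho)$.

For (b), let $N_j$ be the set of endpoints of walks of length $K$ from $j$, and let $M_{ij}=k^{-K}Z_K(\mathbf{1}_{N_j})\in[0,1]$. Then $M_{ii}=1$. Each node lies in at most $\Delta^K$ of the sets $N_j$, so $\sum_jM_{ij}^2\le\Delta^K$. Apply Lemma~\ref{le:lower} again. \qed

\subsubsection{Proof of Corollary~\ref{cor:quarter}}

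By \citet{mckay}, the empirical distribution of the eigenvalues of $\bP$ converges to a law supported on $[-\lambda_*,\lambda_*]$ with positive density in the interior, where $\lambda_*=2\sqrt{\Delta-1}/\Delta$. Note that $k\lambda_*^2=k/k_c$.

If $k<k_c$, choose $\rho>k/k_c$ satisfying Assumption~\ref{as:gap} for the whole sequence. Then $r(\rho)=o(n)$, and Theorems~\ref{th:upper} and~\ref{th:lower}(b) give (a). If $k>k_c$, choose $\rho\in[3/4,1)$ with $1/\rho<k/k_c$. Then $r(1/\rho)/n$ has a positive limit, and Theorem~\ref{th:lower}(a) with $\kappa\le n$ gives (b). \qed

\subsubsection{Proof of Theorem~\ref{th:full}}

Let $\beta=\rho^{K/4}$. Fix an ordered pair of classes and write $\bH_{*y}-\bH_{*y'}=h+\mu$ as in Proposition~\ref{pr:formal}, this time without rescaling. The sampled margin is $U=k^{-K}Z_K(h)+\mu$. Under either kind of sampling, each path from the root is a random walk, so $\E_iU$ equals the full-graph margin $f(i)=\bP^Kh(i)+\mu$. Put
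\[
\sigma=k^{-K/2}\|h_\beta\|,\qquad\tilde f=\bP^K(h-h_\beta)+\bP^K\Pi h_\beta+\mu,\qquad c_1=\frac{1-\rho}{16\sqrt k}.
\]
Call node $i$ \emph{good} for this pair if
\begin{equation}\label{eq:good}
|f(i)-\tilde f(i)|\le\beta\sigma\qquad\text{and}\qquad\E_i|U-f(i)|\ge c_1\sqrt\beta\,\sigma.
\end{equation}

\textbf{Part A: almost all nodes are good.} If $\sigma=0$, every node is good, so assume $\sigma>0$. By \eqref{eq:spec}, $\|f-\tilde f\|^2\le\rho^K\sigma^2$. The first condition in \eqref{eq:good} therefore fails on a set of $\pi$-measure at most $\beta^2$.

Apply Lemma~\ref{le:swap} to $h_\beta$. Put $\Omega=\sum_{|v|=K-1}\omega_v$ and $w(j)=\E[\omega_v\mid X_v=j]$. By \eqref{eq:signs} and Lemma~\ref{le:classical}(a),
\[
\E_i|U-f(i)|\ge\tfrac14k^{-K}\E_i\sqrt\Omega.
\]
This also holds under merged sampling. There, $N$ vertices carrying the same node share one sign, and contribute $N^2a_v^2\ge N\omega_v$ to the sum of squares.

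In both cases $\Omega\le4k^{K-1}\|h_\beta\|^2/\beta$ and $\E_i\Omega=k^{K-1}\bP^{K-1}w(i)$. Lemma~\ref{le:swap} and \eqref{eq:clip} give $\|w\|^2\le C\pi(w)^2/\beta$. By \eqref{eq:spec} and Chebyshev's inequality, $\bP^{K-1}w(i)\ge\pi(w)/2$ outside a set of measure $C\rho^K/\beta\le C\beta^2$. For such $i$,
\[
\E_i\sqrt\Omega\ge\frac{\E_i\Omega}{\sqrt{\max\Omega}}\ge\frac{1-\rho}4\sqrt\beta\,k^{(K-1)/2}\|h_\beta\|,
\]
which gives the second condition in \eqref{eq:good}.

\textbf{Part B: a small margin is costly.} We claim that if $i$ is good and $f(i)\le2\beta\sigma$, then
\begin{equation}\label{eq:costly}
\E_i\log_2(1+e^{-U})\ge1-8\sqrt\beta/c_1.
\end{equation}
We may assume $\sqrt\beta\le c_1/8$. By Jensen's inequality, the left side is at least $\log_2(1+e^{-2\beta\sigma})\ge1-2\beta\sigma$. This proves the claim if $\sigma\le4/(c_1\sqrt\beta)$. For larger $\sigma$, the left side is at least
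\[
\E_i\max\{-U,0\}\ge\tfrac12\E_i|U-f(i)|-2\beta\sigma\ge c_1\sqrt\beta\,\sigma/4\ge1.
\]

\textbf{Part C: conclusion.} Let $F(i)=1$ if $\tilde f^{(y_i,y')}(i)>\beta\sigma^{(y_i,y')}$ for all $y'\ne y_i$, and $F(i)=0$ otherwise. With $B'$ as in Proposition~\ref{pr:formal}, $F$ belongs to the class of Lemma~\ref{le:class} for the deterministic features $\big(((\bP^K)_{ij})_{j\in B'},(\phi_j(i))_{j\le r}\big)$.

Suppose $i$ is good for every pair. If the full-graph network errs at $i$, then $F(i)=0$. If $F(i)=0$, then $f^{(y_i,y')}(i)\le2\beta\sigma^{(y_i,y')}$ for some $y'$. The cross-entropy dominates the logistic loss of this pair, so by \eqref{eq:costly} the training objective at $i$ is at least $1-C\sqrt\beta$. The nodes that fail to be good for some pair have measure at most $C\beta^2$. By \eqref{eq:small},
\[
R_u^{\rm full}(\bH)-L_m(\bH)\le\gap(F)+C\sqrt\beta+C\sqrt{\nu\beta^2/m}.
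\]
Lemma~\ref{le:class} completes the proof, since $\sqrt\beta=\rho^{K/8}$ and $\nu\ge m$. \qed

\subsubsection{Proof of Corollary~\ref{cor:test}}

Write $\hat y_j=\pi(y\phi_j)$ and $t_j=1-\min\{1,1/(k\lambda_j^2)\}$. Consider the score $U=k^{-K}Z_K(h)$ with $h=\sum_{j:t_j>0}t_j\hat y_j\lambda_j^{-K}\phi_j$. For a uniform root $i$, we have $\E[y_iU]=\sum_jt_j\hat y_j^2$. Lemma~\ref{le:moment}(a) gives
\[
\E U^2\le\sum_{j:t_j>0}t_j^2\hat y_j^2\sum_{a=0}^K(k\lambda_j^2)^{a-K}\le\sum_jt_j\hat y_j^2.
\]
The average error of this fixed network is at most $\E(U-y_i)^2\le\sum_j(1-t_j)\hat y_j^2$. The same quantity therefore bounds $\E_{\cS}R_m(\hat{\bH})$. Now add the bound of Theorem~\ref{th:upper}. \qed

\subsubsection{Proof of Proposition~\ref{pr:nogap}}

Let $t=98$, $k=200$ and $\Delta=t^2+2t$. By \citet{friedman}, there are arbitrarily large simple $t^2$-regular graphs whose order is divisible by $t$ and whose nontrivial adjacency eigenvalues have modulus at most $3t$. Partition one such graph into blocks of $t$ nodes. Arrange $4K$ copies in a cycle, as layers $0,\dots,4K-1$, and completely join corresponding blocks of consecutive layers. The result is connected and $\Delta$-regular. The functions with mean zero on every layer form an invariant subspace of codimension $4K$. On it, $|\lambda|\le5t/\Delta=1/20$, and so $k\lambda^2\le1/2$. Thus $r(3/4)\le4K$.

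Take independent uniform binary labels. For each block $b$ in a layer $l\in[K,3K-1]$ that contains a training node, select one such node, and let $\epsilon(b,l)$ be its label. Put $\epsilon(b,l)=1$ for all other blocks and integers $l$. On block $b$ of layer $l$, define
\[
h=k^{Kl}\epsilon(b,l-K)+k^{-K}/2.
\]
The sum $Z_K(h)$ is never zero, since it is an integer plus $1/2$. The label of an unselected node is not used, so its expected error is $1/2$.

Consider a selected node in block $b$ of layer $l$. The vertices of its tree that are reached by moving up one layer at every step form a Galton--Watson process with mean $kt/\Delta=2$. This process reaches level $K$ with probability at least an absolute constant $p_0>0$. On this event, the leaves in layer $l+K$ all lie in block $b$ and outweigh all other leaves, so the prediction is $\epsilon(b,l)$, which is correct. Off this event, the prediction is independent of the node's label. The expected number of selected nodes is at least $m/(2t)$. Hence $\Gamma_K\ge p_0/(4t)$. \qed

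\subsection{Proof of Section~\ref{se:cases}}

In this part, any two distinct nodes have at most one common neighbor.

\subsubsection{Proof of Proposition~\ref{pr:sgc}}

Since $\bP$ is symmetric, $\bP^K$ and $\bA^2$ have the same range, which contains the constants. Lemma~\ref{le:lower} therefore applies with the deterministic matrix $M=\bA^2/\Delta$. Here $M_{ii}=1$ and $\sum_{j\ne i}M_{ij}^2=(\Delta-1)/\Delta$. The gap is at least $1/(12\sqrt{3/2})>1/15$. \qed

\subsubsection{Proof of Proposition~\ref{pr:gcn}}

Encode each node by its one-hot vector. In each hidden layer, map the average $\mathbf{x}$ of the children's states to ${\rm ReLU}(k\bA\mathbf{x}-(k-1)\mathbf{1})$. Suppose the children of $v$ hold their one-hot vectors. Then coordinate $j$ of $k\bA\mathbf{x}$ counts the children adjacent to $j$. This count is $k$ for $j=X_v$ and at most $1\le k-1$ for every other $j$. By induction, every vertex that applies this layer holds its own one-hot vector. If the root applies it too, a linear classifier can assign any label to each node.

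Otherwise, the root can compute any affine function of the average of its children's one-hot vectors. Let $M_{ij}$ be the fraction of these children that are adjacent to $j$. Then $M_{ii}=1$ and $\sum_{j\ne i}M_{ij}^2=(\Delta-1)/k$. Lemma~\ref{le:lower} gives the bound. \qed

\subsubsection{Proof of Proposition~\ref{pr:appnp}}

For APPNP, take independent uniform binary labels, and encode node $j$ by $y_j\mathbf{1}_{\cS}(j)+z$, where $z$ is uniform on $[-1,1]$. The score at $i$ is $\sum_{j\in\cS}M_{ij}y_j+z$, where $M_{ij}\ge0$, $\sum_jM_{ij}=1$ and $M_{ii}\ge\gamma_0$. The average of its sign over $z$ is $\sum_{j\in\cS}M_{ij}y_j$. The expected training error is thus at most $(1-\gamma_0)/2$, while the expected test error is $1/2$. GPR-GNN can take $\gamma_0=1$ and all other coefficients zero, and can then output any labeling.

For the last claim, put $\bH'=\sum_{t=K_0}^K\gamma_t\bP^{t-K_0}\bH$. The full-graph logits are $\bP^{K_0}\bH'$. The conditional expectation of the sampled logits given levels $0,\dots,K_0$ is $k^{-K_0}Z_{K_0}(\bH')$. Cross-entropy is convex in the logits, so the training objective is at least that of sampled SGC of depth $K_0$ with encoder $\bH'$. Apply Theorem~\ref{th:full} to $\bH'$. \qed

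\end{document}
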